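# On the Discreteness of Capacity-Achieving Inputs and the Zeros of the Noise Characteristic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the capacity-achieving input of a scalar additive noise channel under an average power constraint is discrete, and when it has a density. The noise density is assumed bounded and rapidly decreasing.

For bounded noise whose characteristic function has simple, uniformly separated real zeros, we prove a dichotomy. If all its complex zeros are real, the optimal input has a positive real-analytic density at every sufficiently large power, and a contraction mapping determines this density and the capacity exactly. If some zero is not real, the optimal input has full support at most on a locally finite set of large powers.

We also show that analytic non-Gaussian noise need not have a discrete optimal input. We give an explicit symmetric, log-concave, analytic noise density, within relative error $10^{-8}$ of the Gaussian. Its optimal input has a positive density along a sequence of powers tending to infinity, and is discrete at every other power.

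Discreteness at all powers is proved for analytic non-Gaussian noise without real zeros. It is also proved for Gaussian noise plus a nonconstant independent interference that either has no bounded density, or is bounded with a piecewise polynomial density. The triangular noise channel is solved at all powers.

## I. Introduction

Transmitters operate on a limited power budget, and the noise they face is seldom exactly Gaussian: quantization, dither and interference all alter its law. Outside the Gaussian case it is in general unknown even whether the best input is a constellation or a continuous signal.

Since Smith's work on amplitude constraints [1], the usual finding has been that optimal inputs are discrete; see for example [2]–[5]. Under regularity conditions, Fahs and Abou-Faycal [5] show that the optimal input is bounded when the cost grows faster than the negative logarithm of the noise density, and that analyticity then forces finitely many mass points. They note that continuous optimal inputs, such as that of the Gaussian channel, appear to be exceptional. Their discreteness theorem concerns bounded optimal inputs, and under a power constraint alone their boundedness criterion requires noise tails heavier than Gaussian.

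Uniform noise behaves differently. Stapmanns et al. [6] found a transition between discrete and fully supported inputs for this noise under combined peak and cost constraints. Zhang [7] recently obtained its capacity and optimal distributions under a power constraint alone. It is natural to ask which other noises have continuous optimal inputs, and whether an analytic non-Gaussian noise can be among them.

Our starting point is a proposal of Piera [8]: solve a relaxed maximum entropy problem for the output, and recover the input by dividing the Fourier transform of the solution by the noise characteristic function $\varphi$. In [8] the relaxation lets the input depend on the noise, and the real zeros of $\varphi$ are treated as the obstacle to the division. We keep the quotient and change the relaxation, maximizing entropy over densities whose Fourier transform vanishes at those real zeros. The obstacle then turns out to be the non-real zeros. No result of [8] is used.

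For bounded, rapidly decreasing noise densities we prove the following.

1. Let the noise be bounded, and the real zeros of $\varphi$ simple and uniformly separated. The optimal input has full support at all large powers if and only if $\varphi$ has only real zeros, which is known in statistical mechanics as the Lee–Yang property [9]. In that case we determine the input and the capacity at those powers (Theorems 1 and 2). This covers an infinite-dimensional family of noises.
2. There is an analytic, log-concave, non-Gaussian noise whose optimal input switches infinitely often between being discrete and having a positive density as the power grows (Theorem 4).
3. Discreteness holds at every power for several broad classes of analytic noise, including Gaussian noise plus any nonconstant discrete interference with finite moments (Theorem 3). The input need not be bounded.

To our knowledge the first two results are the first of their kind. The proofs use Fourier analysis and entire functions. The relaxed problem is an information projection in the sense of Csiszár [10].

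Section II fixes notation and gives the optimality conditions. Section III solves the relaxed problem, and Section IV decides when its solution is a channel output. Section V works out examples. Section VI treats analytic noise, and Section VII describes what remains open.

## II. General Setting and Some Notation

Logarithms are natural, $h$ is differential entropy, and $D(\cdot\|\cdot)$ is relative entropy. We write $\gamma_s$ for the centered Gaussian density of variance $s$, and $\hat f(z)=\int e^{izy}f(y)\,dy$.

Let $\mathfrak N$ be the class of centered random variables $N$ with a density $p$ such that
$$\sup_y\,(1+|y|)^k p(y)<\infty\qquad\text{for every }k\ge0 .$$
Throughout, $N\in\mathfrak N$ has variance $\sigma^2$ and characteristic function $\varphi=\hat p$. We call $N$ *analytic* if $p$ extends holomorphically to a horizontal strip around $\mathbb R$, with the same bounds holding uniformly there.

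Let $\Omega$ be the set of real zeros of the smooth function $\varphi$. It is symmetric and does not contain $0$. Some results use the following condition, which holds in particular when $\Omega$ is empty.

**(S)** Every real zero of $\varphi$ is simple, and there is $d>0$ such that distinct points of $\Omega\cup\{0\}$ are at distance at least $d$.

An input at power $P>0$ is a random variable $X$, independent of $N$, with $\mathbb EX^2\le P$. The capacity is
$$C(P)=\sup_X h(X+N)-h(N),$$
and an input attaining it is *optimal*. An input is *discrete* if its support has no finite accumulation point.

The optimality conditions below are of a standard type [1], [5]. We include a proof because $p$ may vanish or jump.

**Lemma 1.** *An optimal input exists, and all optimal inputs have the same output density $q$. For some $\lambda\ge0$,*
$$\Phi(x):=-\mathbb E\ln q(x+N)\le h(q)+\lambda(x^2-P),\qquad x\in\mathbb R,\tag{1}$$
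*with equality on the support of every optimal input. Moreover,*
$$\int_y^{y+1}|\ln q|=O(1+y^2).\tag{2}$$
*The function $\Phi$ is continuous, and it is real-analytic if $N$ is analytic.*

*Proof.* The input laws form a weakly compact convex set, and weak convergence of inputs gives $L^1$ convergence of outputs. Every output density $f$ is bounded by $\|p\|_\infty$ and has second moment at most $P+\sigma^2$. For large $|y|$ we have $|f\ln f|\le |y|f+e^{-|y|/2}$, so the entropies converge too. Hence a maximizer exists. Strict concavity of entropy makes $q$ unique.

The maximal output entropy is concave and nondecreasing in the power. Let $\lambda\ge0$ be a supergradient at $P$. Every independent $X'$ of finite variance then satisfies
$$h(X'+N)\le h(q)+\lambda(\mathbb EX'^2-P).$$
In particular $\lambda(\mathbb EX^2-P)=0$ for an optimal $X$.

Let $\mu$ be the law of $X$, and let $q_\epsilon$ be the output of $(1-\epsilon)\mu+\epsilon\delta_x$. Then
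$$(1-\epsilon)h(q)-\epsilon\,\mathbb E\ln q_\epsilon(x+N)\le h(q_\epsilon)\le h(q)+\epsilon\lambda(x^2-P).$$
Fatou's lemma gives (1). Since $\int\Phi\,d\mu=h(q)$, equality holds $\mu$-almost everywhere.

Choose $L$ with $\mathbb P(|N|\le L)\ge\frac12$. Integrating (1) over $[y-L,y+1+L]$ and using $\ln(\|p\|_\infty/q)\ge0$ gives (2). Continuity of $\Phi$ follows from (2), the decay of $p$, and continuity of translation in $L^1$. So equality in (1) extends to the support of $\mu$. If $N$ is analytic, $-\int p(y-x)\ln q(y)\,dy$ is holomorphic for $x$ in a strip. ∎

We call $P$ *saturated* if, for some $\lambda\ge0$, (1) is an equality for all real $x$. Lemma 1 has two consequences.

- If an optimal input has support $\mathbb R$, then $P$ is saturated.
- If $N$ is analytic and $P$ is not saturated, then every optimal input is discrete.

## III. Optimum Characterization

Assume for now only that the real zeros of $\varphi$ are simple. A *candidate at power $P$* is a probability density $q_*=c\,\gamma_s e^{r}$ in the Schwartz class, with $r$ real and bounded, such that
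$$\mathbb E\,r(x+N)=0\ \text{ for all }x,\qquad \hat q_*=0\ \text{ on }\Omega,\qquad \int y^2q_*=P+\sigma^2 .$$

Let $\rho$ be any function with $\int_y^{y+1}|\rho|=O(1+y^2)$ and $\mathbb E\rho(x+N)=0$ for all $x$. We claim that
$$\int\rho\,q_*=0.\tag{3}$$
Take a smooth, compactly supported $\chi$ equal to $1$ near the origin. Because the zeros are simple, $\chi(\xi/n)\hat q_*(\xi)/\varphi(\xi)$ is smooth and compactly supported. It is therefore the Fourier transform of a Schwartz function $f_n$. Now $p*f_n\to q_*$ in the Schwartz topology, and $\int\rho\,(p*f_n)=0$ by Fubini's theorem. This proves (3).

Taking $\rho=r$ in (3) gives
$$h(q_*)=\tfrac12\ln(2\pi s)-\ln c+\frac{P+\sigma^2}{2s}.$$
For the output density $q_Y$ of any input at power $P$ we also have $\int r\,q_Y=0$. Hence $-\int q_Y\ln q_*\le h(q_*)$, that is,
$$h(q_Y)\le h(q_*)-D(q_Y\|q_*).\tag{4}$$
Thus $C(P)\le h(q_*)-h(N)$, with equality exactly when $q_*$ is an output density. In that case $q=q_*$ and $\Phi(x)=h(q)+(x^2-P)/(2s)$, so $P$ is saturated.

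Conversely, let $P$ be saturated. Then (3) applies to
$$\rho(y)=\ln q(y)+h(q)+\lambda(y^2-P-\sigma^2),$$
and yields $D(q_*\|q)=h(q)-h(q_*)\le0$. So $q=q_*$.

Finally, $q_*$ has all exponential moments. If it is the density of $X+N$, then so do $X$ and $N$, and $\hat q_*(z)=\varphi(z)\,\mathbb Ee^{izX}$ on $\mathbb C$. We record these facts.

**Lemma 2.** *Let the real zeros of $\varphi$ be simple, and let $q_*$ be a candidate at power $P$. Then $C(P)\le h(q_*)-h(N)$, and the following are equivalent:*

1. *this bound is attained;*
2. *$P$ is saturated;*
3. *$q_*$ is the output density of an input.*

*When they hold, $\varphi$ is entire and $\hat q_*$ vanishes at all its complex zeros.*

We now construct candidates under (S). Put $\kappa=5/d+2$. Let $\mathcal A$ be the Banach algebra of series
$$a(y)=\sum_\nu a_\nu e^{i\nu y},\qquad \|a\|=\sum_\nu|a_\nu|e^{\kappa|\nu|}<\infty,$$
with countably many real frequencies $\nu$. Its elements are smooth, with bounded derivatives of all orders. Let $\mathcal A_\Omega$ be the closed subspace with frequencies in $\Omega$. Every $r\in\mathcal A_\Omega$ satisfies $\mathbb E\,r(x+N)=0$.

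For complex $s$ with $\operatorname{Re}s\ge1$, define $\Pi_s:\mathcal A\to\mathcal A_\Omega$ by
$$\Pi_s e^{i\nu y}=\sum_{\omega\in\Omega}e^{-s(\nu-\omega)^2/2}e^{i\omega y}.$$
For real $s$, the coefficient of $\Pi_sa$ at $\omega$ is $\int a\,\gamma_s\,e^{-i\omega y}dy$. So the equation to solve is $\Pi_se^r=0$.

By separation, the sums $\sum_\omega e^{-(\nu-\omega)^2/2+\kappa|\nu-\omega|}$ are bounded uniformly in $\nu$. Hence there is $B=B(d)$ such that, with $\varepsilon_s=Be^{-d^2\operatorname{Re}s/2}$,
$$\|\Pi_s\|\le B,\qquad \|\Pi_s1\|\le\varepsilon_s,\qquad \|(\Pi_s-I)|_{\mathcal A_\Omega}\|\le\varepsilon_s .$$
The same estimate for the derivatives in $s$ shows that $\Pi_s$ is holomorphic in operator norm for $\operatorname{Re}s>1$.

On $\mathcal A_\Omega$ consider
$$T_sr=r-\Pi_se^r=-\Pi_s1-(\Pi_s-I)r-\Pi_s(e^r-1-r).$$
Choose $s_0>1$ so that $(1+4B)\varepsilon_s\le\frac12$ for $\operatorname{Re}s>s_0$. On the ball $\|r\|\le2\varepsilon_s$, the Lipschitz constant of $T_s$ is at most
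$$\varepsilon_s+B(e^{2\varepsilon_s}-1)\le(1+4B)\varepsilon_s .$$
Since $\|T_s0\|\le\varepsilon_s$, the map $T_s$ is a contraction of this ball. Its fixed point $r_s$ satisfies $\Pi_se^{r_s}=0$ and
$$\|r_s-T_s^n0\|\le2\varepsilon_s\big((1+4B)\varepsilon_s\big)^n,\qquad n\ge0.\tag{5}$$

As a uniform limit of the iterates, $r_s$ is holomorphic in $s$. For real $s$ the iterates are real and even in $y$, and so is $r_s$. Write $g_s=e^{r_s}=\sum_\nu g_\nu(s)e^{i\nu y}$, and for real $s$ set
$$Z_s=\int\gamma_sg_s,\qquad q_s=\frac{\gamma_sg_s}{Z_s},\qquad P(s)=\int y^2q_s-\sigma^2 .$$
The function $P(s)$ is continuous and $P(s)/s\to1$. Fix $s_1>s_0$ with $P(s)>0$ for all $s\ge s_1$. For such $s$, the density $q_s$ is a candidate at power $P(s)$. Lemma 2 now gives the following result.

**Theorem 1.** *Let $N\in\mathfrak N$ satisfy (S). Every $P\ge P(s_1)$ equals $P(s)$ for some $s\ge s_1$, and*
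$$C(P)\le\tfrac12\ln(2\pi s)+\ln Z_s+\frac{P+\sigma^2}{2s}-h(N).\tag{6}$$
*Equality holds if and only if $P$ is saturated, and if and only if $q_s$ is an output density.*

## IV. Capacity Achievability by a Density

We keep assumption (S), and decide whether $q_s$ is an output density.

### A. Bounded Noise with Only Real Zeros

Suppose $|N|\le L$ and all zeros of $\varphi$ are real. Since $\varphi$ has exponential type and $\varphi'(0)=0$, Hadamard's theorem gives
$$\varphi(z)=\prod_{\omega\in\Omega,\ \omega>0}\Big(1-\frac{z^2}{\omega^2}\Big).$$
In particular $\varphi(i\eta)\ge1$ for real $\eta$. We first show that, for real $\xi$ and $\eta\ne0$,
$$\Big|\frac{\varphi(i\eta)}{\varphi(\xi+i\eta)}\Big|\le2\Big(1+\frac{|\xi|}{|\eta|}\Big)e^{5|\xi|/d}.\tag{7}$$

We may take $\xi>0$. The factor contributed by $\omega$ to the left side is
$$\frac{|\omega+i\eta|^2}{|\omega-\xi+i\eta|\,|\omega+\xi+i\eta|}=\Big|1-\frac{\xi^2}{(\omega+i\eta)^2}\Big|^{-1}.$$
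For $\omega\ge2\xi$ it is at most $e^{2\xi^2/\omega^2}$. Separation gives $\sum_{\omega\ge2\xi}\omega^{-2}\le(4\xi^2)^{-1}+(2\xi d)^{-1}$. These factors therefore contribute at most $e^{1/2+\xi/d}$.

There are at most $J=2\xi/d$ zeros in $(0,2\xi)$, and each contributes at most $1+\xi/|\omega-\xi+i\eta|$. Order them by distance from $\xi$. The nearest contributes at most $1+\xi/|\eta|$. The $j$th after it is at distance at least $jd/2$, and contributes at most $1+J/j\le2J/j$. Since $(2J)^n/n!\le e^{2J}$ for all $n$, (7) follows.

Now set
$$G(z)=Z_s\hat q_s(z)=\sum_\nu g_\nu(s)\,e^{-s(z+\nu)^2/2},\qquad W=G/\varphi .$$
The function $W$ is entire, because $G$ vanishes at every zero of $\varphi$ and these zeros are simple. Also
$$|G(\xi+i\eta)|\le\|g_s\|\,e^{s\eta^2/2+\kappa^2/(2s)}e^{-\kappa|\xi|}.$$
With (7), this gives $|W(\xi+i\eta)|=O\big((1+|\eta|^{-1})e^{-|\xi|}\big)$ in each horizontal strip, for fixed $s$.

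The mean of $\ln(1+|\eta|^{-1})$ over a unit circle is bounded independently of the center. Subharmonicity of $\ln|W|$ therefore improves the bound to $O(e^{-|\xi|})$ in each strip. Consequently
$$f(x)=\frac1{2\pi}\int e^{-i(\xi+i\eta)x}\,W(\xi+i\eta)\,d\xi$$
does not depend on $\eta$, and is real-analytic. It is real because $W$ is real and even on $\mathbb R$. Taking $\eta=\pm1$ shows that it is integrable. Thus $\hat f=W$ and $p*f=\gamma_sg_s$.

It remains to prove that $f>0$ on the whole line. Given $x$, choose $\eta$ with
$$|\eta+x/s|\le s^{-1/2}\le|\eta|,$$
and put
$$k(\xi)=\sqrt{\frac{s}{2\pi}}\,e^{-s(\xi+i\eta+ix/s)^2/2},\qquad m(\xi)=\frac{\varphi(i\eta)}{\varphi(\xi+i\eta)} .$$
Then $\int k=1$ and $|k|\le2\gamma_{1/s}$. Completing the square in each term of $G$ gives
$$\frac{\varphi(i\eta)f(x)}{\gamma_s(x)}=\sum_\nu g_\nu(s)\,e^{i\nu x}\int k(\xi+\nu)\,m(\xi)\,d\xi .\tag{8}$$

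By (7),
$$|m(\xi)|\le2(1+\sqrt s\,|\xi|)e^{5|\xi|/d}\le2\sqrt s\,e^{\kappa|\xi|}.$$
Each integral in (8) is thus $O(\sqrt s\,e^{\kappa|\nu|})$. Since $\|g_s-1\|=O(\varepsilon_s)$, the right side of (8) equals $\int km+O(\sqrt s\,\varepsilon_s)$.

The function $1/m$ is the characteristic function of an exponential tilt of $N$, which is still supported in $[-L,L]$. Hence $|1/m(\xi)-1|\le L|\xi|$, and
$$\Big|\int km-1\Big|\le4L\int\gamma_{1/s}(\xi)\,|\xi|\,(1+\sqrt s\,|\xi|)\,e^{5|\xi|/d}d\xi=O(s^{-1/2}).$$
The constants in these estimates of (8) depend only on $d$ and $L$. So (8) equals $1+O(s^{-1/2})$ uniformly in $x$.

For large $s$, then, $f/Z_s$ is a positive probability density with output $q_s$. Note also that $Z_s=1+O(\varepsilon_s)$ and $\varphi(i\eta)=(1+O(s^{-1/2}))\,\mathbb Ee^{xN/s}$, uniformly in $x$.

### B. Noise with a Non-Real Zero

We now drop the boundedness of $N$. If $\varphi$ is not entire, Lemma 2 shows that no power $P\ge P(s_1)$ is saturated. Suppose then that $\varphi$ is entire and $\varphi(\xi+i\eta)=0$ with $\eta\ne0$.

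If $P(s)$ is saturated, then $\hat q_s(\xi+i\eta)=0$. After removal of a nonzero factor, this says that $s$ is a zero of
$$F(s)=\sum_\nu g_\nu(s)\,e^{-s(\xi+\nu)^2/2-is\eta\nu}.$$
The exponential factors are bounded in $\nu$, locally uniformly in $s$. So $F$ is holomorphic for $\operatorname{Re}s>s_0$. We show that it is not identically zero.

Call a family $a_s\in\mathcal A$ *expandable* if, for every $A>0$, there is a finite sum with
$$\Big\|a_s-\sum_jc_je^{-sE_j}e^{i\nu_jy}\Big\|=O(e^{-As})\qquad\text{as real }s\to\infty,$$
where $c_j$, $\nu_j$ and $E_j>0$ do not depend on $s$.

Sums and products of expandable families are expandable. So is $e^{a_s}-1$, because $a_s$ is exponentially small. Truncating the series that defines $\Pi_s$ shows that $\Pi_sa_s$ is expandable. The same truncation applies to $\Pi_s1$, because $0\notin\Omega$. Hence every iterate $T_s^n0$ is expandable. By (5), so are $r_s$ and $g_s-1$.

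Use an expansion of $g_s-1$ with $A>\xi^2/2$. For real $s\to\infty$ it gives
$$e^{s\xi^2/2}F(s)=1+\sum_jc_je^{s\zeta_j}+o(1),\qquad \zeta_j=\frac{\xi^2-(\xi+\nu_j)^2}{2}-E_j-i\eta\nu_j .$$
No $\zeta_j$ is zero: if its imaginary part vanishes, then $\nu_j=0$ and $\zeta_j=-E_j$.

Choose $u>0$ with $e^{u\zeta_j}\ne1$ for all $j$, and apply successively the operators
$$H(s)\mapsto H(s+u)-e^{u\zeta_j}H(s).$$
They turn the right side into $\prod_j(1-e^{u\zeta_j})+o(1)$, whose limit is nonzero. Hence $F\not\equiv0$, and $F$ has finitely many zeros in each bounded part of $[s_1,\infty)$.

Since $P(s)/s\to1$, the two subsections together establish the following.

**Theorem 2.** *Let $N\in\mathfrak N$ satisfy (S). There is $P_0$, depending on $N$, with the following properties.*

*(a) Suppose $N$ is bounded and all zeros of $\varphi$ are real. For every $P=P(s)\ge P_0$, equality holds in (6) and the optimal input is unique. It has characteristic function $\hat q_s/\varphi$ and a positive real-analytic density satisfying, uniformly in $x$,*
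$$p_X(x)=\big(1+O(s^{-1/2})\big)\frac{\gamma_s(x)}{\mathbb Ee^{xN/s}} .$$

*(b) Suppose $\varphi$ does not extend to an entire function with only real zeros. Then each bounded subset of $[P_0,\infty)$ contains only finitely many saturated powers.*

*In particular, for bounded noise satisfying (S), the optimal input has support $\mathbb R$ at all sufficiently large powers if and only if all zeros of $\varphi$ are real.*

Uniqueness holds because the optimal output is unique and $\varphi$ is nonzero on a dense subset of $\mathbb R$.

**Remark 1.** The simplicity assumption cannot just be removed from (a); see Section V-D. The exceptional set in (b) can be infinite; see Theorem 4.

## V. Examples

### A. Nearly Flat and Beta Distributed Noise

Let $p$ be even, supported in $[-1,1]$ and absolutely continuous there. Suppose $p(1)>0$ and $\int_0^1|p'|\le\vartheta\,p(1)$ for some $\vartheta<1$. Integration by parts gives
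$$\Big|\frac{z\varphi(z)}{2p(1)}-\sin z\Big|\le\vartheta\cosh(\operatorname{Im}z).$$
On the lines $\operatorname{Re}z=\pi(j+\frac12)$, $j\in\mathbb Z$, we have $|\sin z|=\cosh(\operatorname{Im}z)$. By Rouché's theorem on tall rectangles, $z\varphi(z)$ has exactly one zero between consecutive lines.

That zero is simple, and it is real by conjugation symmetry. It also satisfies $|\sin z|\le\vartheta$, which gives separation. Arguments of this kind go back to Pólya [11].

Theorem 2(a) thus applies to all these densities. They include, after scaling, the standard Gaussian conditioned on $[-L,L]$ with $L^2<2\ln2$.

It also applies to the densities proportional to $(1-y^2)^\alpha$ on $[-1,1]$, for $\alpha\ge0$. Their characteristic functions are multiples of $z^{-\alpha-1/2}J_{\alpha+1/2}(z)$, whose zeros are real and simple, with spacing tending to $\pi$ [12, Ch. XV].

### B. Uniformly Distributed Noise

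Let $U$ be uniform on $[-\frac12,\frac12]$, with characteristic function $b(z)=\sin(z/2)/(z/2)$. For any $s>0$ put
$$\theta_s(y)=\sum_{j\in\mathbb Z}\gamma_s(y+j)=1+2\sum_{j\ge1}e^{-2\pi^2sj^2}\cos2\pi jy,\qquad u_s=\frac{\gamma_s}{\theta_s}.\tag{9}$$
The channel with noise $U$ was solved in [7]. We need a factorization of its optimal output $u_s$.

For $a>0$, let $D_a$ be the difference of two independent variables with density proportional to $e^{-ax}$ on $[-\frac12,\frac12]$. It is symmetric and log-concave, with support $[-1,1]$ and variance at most $4/a^2$. Its characteristic function is $b(z+ia)b(z-ia)/b(ia)^2$.

**Lemma 3.** *The function $u_s$ is the density of the independent sum*
$$U+\sum_{l\ge1}D_{l/s}.$$
*The zeros of $\hat u_s$ are simple, and are exactly the points $2\pi j+il/s$ with $j,l\in\mathbb Z$ and $j\ne0$.*

*Proof.* The series converges in $L^2$. The bound $\mathbb Ee^{\eta D_a}\le\exp(e^{|\eta|}\operatorname{Var}D_a)$ shows that its characteristic function $\Psi$ is entire, and that
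$$\Psi(z)=\lim_n\prod_{|l|\le n}\frac{b(z+il/s)}{b(il/s)}$$
locally uniformly. By Hurwitz's theorem, $\Psi$ has exactly the stated zeros. Shifting the index gives, for real $z$,
$$\Psi(z-i/s)=\Psi(z)\lim_n\frac{b(z-i(n+1)/s)}{b(z+in/s)}=e^{iz+1/(2s)}\Psi(z).$$

For the density $w$ of the sum, this means $w(y-1)=e^{y/s-1/(2s)}w(y)$ almost everywhere. The density $\gamma_s$ satisfies the same relation, so $w/\gamma_s$ has period $1$. The summand $U$ forces $\sum_jw(y+j)=1$. Therefore $w=\gamma_s/\theta_s$. ∎

Let $v(s)$ be the variance of $u_s$. It is continuous, tends to $1/12$ as $s\to0$, and satisfies $v(s)/s\to1$ as $s\to\infty$. Taking
$$r=-\ln\theta_s+\int_0^1\ln\theta_s\tag{10}$$
shows that $u_s$ is a candidate for the noise $U$. By Lemma 2, the input $\sum_{l\ge1}D_{l/s}$ is optimal at power $v(s)-1/12$.

### C. Triangularly Distributed Noise

Let $p(y)=(1-|y|)_+$, so that $\varphi=b^2$ has double zeros. Fix $\lambda>0$. For real $m$, let $\pi_m$ be the law on $\mathbb Z$ proportional to $e^{-\lambda j^2+\beta j}$, with $\beta$ chosen to make the mean equal to $m$.

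Define $q(y)=\pi_{-y}(0)$. Then $q(y+j)=\pi_{-y}(j)$, so $q$ is an even probability density. It is a local maximum-entropy basis function in the sense of [13].

Since $p''=\delta_{-1}-2\delta_0+\delta_1$, the function $\Phi(x)=-\mathbb E\ln q(x+N)$ is even and has $\Phi''=2\lambda$. Every input satisfies $h(X+N)\le\mathbb E\Phi(X)$, with equality if its output is $q$. So an input with output $q$ is optimal at its own power.

Put $c(x)=\sum_jj_+\,\pi_{-x}(j)$. Then
$$(p*c'')(x)=c(x-1)-2c(x)+c(x+1)=q(x).$$
We show that $c''>0$, an instance of convexity preservation by exponential families [14].

Differentiation gives $\partial_m^2\pi_m(j)=Q_m(j)\pi_m(j)$, where $Q_m$ is a quadratic with positive leading coefficient. It is orthogonal under $\pi_m$ to $1$ and $j$, and so has two distinct real roots. Subtract from $j_+$ the affine function that agrees with it at those roots. By convexity, the product of the difference and $Q_m(j)$ is nonnegative, and it is positive for some integer $j$. Hence $c''>0$.

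The optimal input therefore has the positive density $c''$. With $H$ denoting discrete entropy,
$$P=\int_0^1\operatorname{Var}(\pi_m)\,dm-\frac16,\qquad C(P)=\int_0^1H(\pi_m)\,dm-\frac12 .$$
As $\lambda\to\infty$, $\operatorname{Var}(\pi_m)\to m(1-m)$ uniformly on $[0,1]$, so $P\to0$. As $\lambda\to0$, $P\to\infty$. By continuity these formulas cover every power.

### D. Sums of Three or More Uniform Variables

Let $\varphi=b^n$ with $n\ge3$. All zeros are real, yet no power is saturated. In particular the optimal input never has support $\mathbb R$.

Suppose that $P$ is saturated, with optimal input $X$ and output $Y$. Differentiating $\Phi$ $n$ times shows that the $n$th unit difference of $\ln q$ vanishes almost everywhere. So for almost every $y$, $\ln q(y+j)$ is a polynomial in $j\in\mathbb Z$. By (2) and Fatou's lemma, its degree is at most two.

Because $\varphi$ vanishes to order at least three on $2\pi\mathbb Z\setminus\{0\}$, Poisson summation for $p$, followed by averaging over $X$, gives
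$$\sum_j(y+j)^kq(y+j)=\mathbb EY^k,\qquad k=0,1,2 .$$
Thus $j\mapsto q(y+j)$ is a law proportional to $e^{-\alpha(y)j^2+\beta(y)j}$, with mean $\mathbb EY-y$ and variance $\operatorname{Var}Y$.

The integer translates of $p$ sum to $1$. For $|y-y'|\le1$ it follows that
$$q(y)\le\|p\|_\infty\,\mathbb P(|X-y|\le n/2)\le\|p\|_\infty\sum_{|j|\le n+1}q(y'+j).$$
Translating $y$ and $y'$ by the same large integer gives $\alpha(y)\ge\alpha(y')$. So $\alpha$ is almost everywhere constant.

The exponential family $e^{-\alpha j^2+\beta j}$ then has the same variance for uncountably many $\beta$. By analyticity its cumulant generating function is quadratic, which is impossible for a nondegenerate law on $\mathbb Z$.

## VI. Discreteness

We turn to analytic noise, and from here on state each result before its proof. The first theorem gives conditions for discreteness. The second shows that analyticity alone is not enough.

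**Theorem 3.** *Let $N\in\mathfrak N$ be analytic and non-Gaussian. Every optimal input is discrete:*

*(a) at every power, if $\varphi$ has no real zeros;*

*(b) at every power, if $N=V+Z$, where $Z$ is a nondegenerate Gaussian variable independent of $V$, and $V$ has no bounded density;*

*(c) at every power, if $N=V+Z$ with $Z$ as in (b), and $V$ is bounded with a piecewise polynomial density;*

*(d) at all sufficiently large powers outside a locally finite set, if (S) holds and $\varphi$ does not extend to an entire function with only real zeros.*

**Remark 2.** Part (a) combines Smith's method with Cramér's theorem, and overlaps with earlier results such as [4], [5]. In (b) and (c) analyticity is automatic, and $\varphi$ may have infinitely many real zeros. Part (b) includes discrete interference and a sinusoid with uniform phase. Part (c) includes uniform and triangular dither.

*Proof.* In each case it suffices to exclude saturation. Part (d) follows from Theorem 2(b).

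In (a), $\gamma_{P+\sigma^2}$ is a candidate, so saturation would make $X+N$ Gaussian. Cramér's theorem [15] states that independent summands of a Gaussian variable are Gaussian, which contradicts the hypothesis.

For (b) and (c), let $t=\operatorname{Var}Z$ and suppose $P$ is saturated. The output $q$ is a Gaussian location mixture. Hence it is entire, and
$$|q(u+iv)|\le e^{v^2/(2t)}q(u),\qquad \ell:=(q'/q)'\ge-1/t\ \text{ on }\mathbb R .\tag{11}$$

*Step 1: uniform local estimates.* Taking a second difference in the equality (1) gives
$$\mathbb E\int(1-|y|)_+\big(\ell(x+N+y)+1/t\big)\,dy=1/t-2\lambda .$$
The integrand is nonnegative, so $\sup_y\int_y^{y+1}|\ell|<\infty$. With (11), this shows that the functions
$$Q_u(z)=\frac{q(u+z)}{q(u)}\,e^{-zq'(u)/q(u)},\qquad u\in\mathbb R,$$
satisfy $Q_u(0)=1$ and $|Q_u(z)|\le e^{K(1+|z|^2)}$, with $K$ independent of $u$. In particular $q$ has no zeros in some strip around $\mathbb R$.

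If $q$ had no zeros at all, Hadamard's theorem would make it Gaussian, and Cramér's theorem would again give a contradiction. Zeros come in conjugate pairs, so
$$v_0=\inf\{\operatorname{Im}w:\ q(w)=0,\ \operatorname{Im}w>0\}\in(0,\infty).$$

We use the following standard estimate [16, §3.9, Lemma $\alpha$]. If $Q(0)=1$ and $|Q|<e^M$ on $|z|\le R$, with $M>1$, then on $|z|\le R/4$ the function $Q'/Q$ differs by $O(M/R)$ from the sum of $1/(z-w)$ over the zeros with $|w|\le R/2$.

Apply this to $Q_u$ with $R=4(v_0+2)$. By Jensen's formula, the number of zeros involved is bounded uniformly in $u$. Cauchy's estimate then shows that $\ell$ is bounded on each closed substrip of $|\operatorname{Im}z|<v_0$. Also, uniformly for real $u$ and $0\le v<v_0$,
$$\operatorname{Im}\frac{q'}{q}(u+iv)=\sum_{\substack{q(w)=0\\|w-u|\le R/2}}\frac{\operatorname{Im}w-v}{|u+iv-w|^2}+O(1).\tag{12}$$

Differentiating the equality (1) twice gives $\mathbb E\ell(x+N)=-2\lambda$. Gaussian convolution is injective on bounded functions, so $\mathbb E\ell(x+V)=-2\lambda$. This identity extends to $|\operatorname{Im}x|<v_0$, and integrating it vertically yields
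$$\mathbb E\operatorname{Im}\frac{q'}{q}(x+V+iv)=-2\lambda v,\qquad x\in\mathbb R,\quad 0\le v<v_0 .\tag{13}$$

*Step 2: proof of (b).* Let $0<\epsilon<\min(1,v_0)$. Choose a zero $w$ with $v_0\le\operatorname{Im}w<v_0+\epsilon$, and take $v=\operatorname{Im}w-\epsilon$.

In (12), the zeros in the upper half-plane contribute positively, and the others contribute a bounded amount. So (12) is at least
$$\frac1{2\epsilon}\mathbf 1\{|u-\operatorname{Re}w|\le\epsilon\}-K',$$
with $K'$ independent of $u$ and $\epsilon$. By (13), $\mathbb P(|V-y|\le\epsilon)\le2K'\epsilon$ for every real $y$. Hence $V$ has a bounded density, a contradiction.

*Step 3: proof of (c).* Let $|V|\le L$, with density $k$. The function
$$F(z)=\mathbb E\,\frac{q'}{q}(z+V)$$
is holomorphic off the slits $w+[-L,L]$, where $w$ runs over the zeros of $q$. Near $\mathbb R$ it equals $-2\lambda z$ plus a real constant.

For $v>0$, set
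$$A_v(x)=\sum_{q(w)=0,\ \operatorname{Im}w=v}k(\operatorname{Re}w-x),$$
counting zeros with multiplicity. Near the line $\operatorname{Im}z=v$, the function $q'/q$ is locally a holomorphic function plus the polar terms of the zeros on that line. The imaginary parts of these terms are multiples of Poisson kernels. So the limits of $\operatorname{Im}F$ on the line, from below and from above, are respectively
$$R_v+\pi A_v\qquad\text{and}\qquad R_v-\pi A_v\tag{14}$$
in the sense of distributions, where $R_v$ is real-analytic.

Let $v_1\in(0,\infty]$ be the height of the lowest line in the upper half-plane that is entirely covered by slits, with $v_1=\infty$ if there is none. The strip $0<\operatorname{Im}z<v_1$ remains connected after the slits are removed. Indeed, in a closed substrip only finitely many slits meet the imaginary axis. In a sufficiently wide rectangle, each of the finitely many heights carrying slits therefore has a gap.

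It follows that $F$ is the same affine function throughout this slit strip. By (14), $A_v=0$ for $v<v_1$, so there are no zeros at those heights. Hence $v_1=v_0$, and there are zeros $x_j+iv_0$ on that line.

By (13) and (14), $A_{v_0}$ agrees almost everywhere with a real-analytic function. It is piecewise polynomial, and it is bounded by the zero count in Step 1. So it equals a constant $A>0$.

Convolving with the law of $X+Z$ gives
$$\sum_jq(x_j+z)=A$$
for real $z$. By (11) and Vitali's theorem, the identity holds for all complex $z$. At $z=iv_0$ every term vanishes, a contradiction. ∎

**Theorem 4.** *Let $N$ have the density*
$$p(y)=u_1(y)=\frac{e^{-y^2/2}}{\sum_{j\in\mathbb Z}e^{-(y+j)^2/2}} .$$
*Then $N\in\mathfrak N$ is symmetric, log-concave, analytic and non-Gaussian. It satisfies (S), and $|p/\gamma_1-1|<10^{-8}$. The optimal input is unique at every power.*

*Let $v(s)$ be the variance of $u_s$, and put $P_m=v(m)-v(1)$ for $m=2,3,\dots$. Then $|P_m-(m-1)|<10^{-8}$, and:*

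*(a) at $P=P_m$, the optimal input has a positive, log-concave, real-analytic density on $\mathbb R$;*

*(b) at every other $P>0$, the optimal input is discrete.*

*Proof.* By (9), $|\theta_1-1|<5.4\times10^{-9}$ on $\mathbb R$, and $m|\theta_m-1|<10^{-15}$ for $m\ge2$. These give the two numerical bounds. Also $|\theta_1-1|<\frac12$ for $|\operatorname{Im}y|\le1$, so $N$ belongs to $\mathfrak N$ and is analytic.

Log-concavity follows from Lemma 3, since it is preserved by convolutions and weak limits. The same lemma shows that the zeros of $\varphi$ are the simple zeros $2\pi j+il$, $j\ne0$. Thus $N$ is not Gaussian, (S) holds, and the optimal input is unique.

The noise is uniformly distributed modulo $1$. Hence the function $r$ in (10) satisfies $\mathbb E\,r(x+N)=0$. By Lemma 3, for every $s>0$ with $v(s)>v(1)$, the density $u_s$ is a candidate for this noise at power $v(s)-v(1)$.

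For (a), take $s=m$ and split the series in Lemma 3 according to whether $m$ divides $l$. The terms with $m\mid l$, together with $U$, have the law of $N$. So $u_m$ is the output density of
$$X_m=\sum_{l\ge1,\ m\nmid l}D_{l/m},$$
which is optimal by Lemma 2.

This input is symmetric, log-concave and unbounded, so its density is positive everywhere. Moreover,
$$|\mathbb Ee^{i\xi D_a}|\le\coth^2(a/2)\,\frac{a^2}{a^2+\xi^2}.$$
Use this bound for $a=j+1/m$, $j\ge0$. The product of the factors $\coth^2(a/2)$ converges, and at least $\lfloor|\xi|\rfloor$ of these values of $a$ are at most $|\xi|$. Hence $|\mathbb Ee^{i\xi X_m}|=O(2^{-|\xi|})$, and the density is real-analytic.

For (b), let $P>0$ and choose $s>1$ with $v(s)=P+v(1)$. If the optimal input is not discrete, then $P$ is saturated. By Lemma 2, $\hat u_s$ vanishes at the zero $2\pi+i$ of $\varphi$. By Lemma 3 this forces $s$ to be an integer, so $P$ is one of the $P_m$. ∎

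## VII. Some Remarks on the Remaining Cases

The exceptional powers in Theorem 2(b) can also occur for bounded noise. For $N=U+D_1$, the splitting used above gives an optimal input with a positive density at each power $v(m)-\sigma^2$, $m\ge1$.

Our classification is not complete. Theorem 2 concerns large powers and assumes (S). The triangular example shows that double zeros can be compatible with full support, but we have no general theorem for multiple or clustering zeros.

Theorem 2 also leaves out unbounded noise whose characteristic function is entire with only real zeros. Theorem 3 settles many such cases, including Gaussian noise plus symmetric binary, sinusoidal or uniform interference. We do not know whether every non-Gaussian noise with an independent Gaussian component has a discrete optimal input at every power. By Theorem 4, analyticity of the density would not suffice to prove it.
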